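\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ce}{\mathrm{cec}}
\newcommand{\eps}{\varepsilon}

\title{Sharp horizon-uniform suboptimality bounds for nominal model predictive control in smooth, regular problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the loss caused by applying nominal model predictive control (MPC), a form of certainty-equivalent control (CEC), to a smooth, unconstrained stochastic system in discrete time.
For a fixed horizon $N$, this loss is known to be of fourth order in the noise level $\sigma$.
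We prove a nonasymptotic bound that is sharp jointly in $\sigma$ and $N$.
It requires bounds on derivatives up to order three, martingale difference noise of bounded conditional variance, and a uniformly regular nominal problem whose closed loop is incrementally stable after discounting.
Let $\gamma\in(0,1]$ be the discount factor and $\lambda$ the growth rate of perturbations along the nominal trajectory.
Uniformly in $N$, the loss per discounted time step is $\bigO(\sigma^4)$ if $\gamma\lambda^3<1$, $\bigO(\sigma^4\log^2\sigma)$ if $\gamma\lambda^3=1$, and $\bigO(\sigma^{2\alpha-2})$ otherwise, where $\alpha=\log(1/\gamma)/\log\lambda\in(2,3)$.
Scalar problems with analytic, strongly convex costs attain every one of these orders, so the fourth order can fail on an infinite horizon.
For undiscounted nonlinear regulation near a stabilizable equilibrium, with positive definite cost and small bounded noise, we deduce that receding horizon MPC is optimal on average up to $\bigO(\sigma^4)$ with a prediction horizon of order $\log(1/\sigma)$.
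\end{abstract}

\begin{IEEEkeywords}
Certainty equivalence, predictive control for nonlinear systems, stochastic optimal control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{odel} predictive control (MPC) generates feedback by solving an optimal control problem (OCP) again at every measured state \cite{Rawlings}.
Nominal MPC leaves the noise out of this OCP, which makes it a certainty-equivalent controller (CEC).
For linear systems with quadratic cost and additive, centered, independent noise, nothing is lost by doing so \cite{Anderson}.
In general there is a loss relative to the best causal controller, and its size determines whether a stochastic design is worth the effort.

Messerer, Baumg\"artner, Lucia and Diehl \cite{Messerer} proved that this loss is $\bigO(\sigma^4)$ in the noise level $\sigma$, and that the two controls differ by $\bigO(\sigma^2)$.
They assume a fixed finite horizon, $C^\infty$ data, bounded i.i.d.\ noise, and a unique nondegenerate minimizer at every step of the \emph{stochastic} dynamic programming (DP) recursion.
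Earlier fourth-order results are due to Fleming \cite{Fleming} in continuous time and to Mohamed et al.\ \cite{Mohamed} for shrinking horizon MPC.
The expansions in \cite{Messerer,Mohamed} do not control how the constant depends on the horizon.
They therefore do not cover a controller that runs indefinitely at a given noise level.

Bounds for long horizons exist for related questions.
These include the truncation of the horizon in nominal \cite{Gruene} and stochastic \cite{Shin} MPC, and deterministic model mismatch \cite{Liu,Moldenhauer}.
For stochastic shortest path problems, \cite{Hansson} bounds the effect of certainty equivalence by the accumulated one-step change of a value function under the noise.
In smooth problems that change is typically of order $\sigma^2$.

There is also an obstacle to extending the fourth order to an infinite horizon.
Discounted optimal closed loops need not be stable \cite{Postoyan}.
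Their value functions have two derivatives under strong convexity and interiority \cite{Santos91}, but may lack a third \cite{Araujo,Santos93}.
The expansion in $\sigma$ is then unavailable.

\subsection{Contribution and outline}

We determine the worst-case order of the suboptimality of CEC jointly in $\sigma$ and the horizon $N$.
Under smoothness and regularity assumptions on the model and the \emph{nominal} problem, which include incremental stability after discounting, Theorem~\ref{thm:main} gives
\[
\Delta V_\sigma\le C\,\Big(\sum_{k=0}^{N-1}\gamma^k\Big)\,\sigma^2\Big(\sum_{j=0}^N(\gamma\lambda^2)^j\min\{1,\lambda^j\sigma\}\Big)^2 .
\]
Here $\gamma$ is the discount factor, $\lambda$ bounds the growth rate of the linearized closed loop along the nominal trajectory, and $C$ depends only on the two constants in the assumptions.
The noise may be any martingale difference sequence of bounded conditional variance.
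Theorem~\ref{thm:sharp} gives, for all admissible $\gamma$ and $\lambda$, a problem with a matching lower bound for all $N$ and $\sigma\le1$.
Hence $\gamma\lambda^3<1$ is exactly the condition that guarantees a horizon-uniform fourth order in this class.
For fixed $N$ we recover the theorem of \cite{Messerer}.

Uniformity in $N$ requires the assumptions to hold uniformly in $N$.
We verify this for stabilizable, linear or mildly nonlinear systems with strongly convex costs, where we also treat receding and infinite horizons.
Theorem~\ref{thm:local} covers general $C^3$ systems near a stabilizable equilibrium, with undiscounted positive definite cost and small bounded noise.
It assumes nothing about value functions or policies.

The proof compares CEC with an arbitrary control driven by the same noise, and never uses the stochastic value function.
Several ingredients are known.
The starting identity is a version of the performance difference lemma \cite{Kakade}.
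The ratio of a contraction rate to an expansion rate is a familiar H\"older exponent \cite{Hirsch,Wang}.
Lemma~\ref{lem:lyap} uses the standard finite-sum construction of a Lyapunov function.
Proposition~\ref{prop:convex} is in the spirit of \cite{Santos91}, the horizon truncation follows \cite{Gruene}, and the lower bound uses the mechanism of precautionary saving \cite{Leland}.

Section~\ref{sec:ocp} states the problem and Section~\ref{sec:analysis} proves the bound.
Section~\ref{sec:reg} applies it to regulation, Section~\ref{sec:ex} shows that it is sharp, and Section~\ref{sec:conc} concludes.

\subsection{Notation and preliminaries}

We write $|\cdot|$ for the Euclidean norm and the induced norms of linear and multilinear maps.
The $i$-th derivative of $g$ with respect to all arguments is $\partial^i g$, and a subscript indicates a partial derivative.
State and control are collected in $z=(x,u)$.
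The letters $C$ and $c$ denote positive constants that may change from line to line.
We repeatedly use that a bounded Lipschitz function satisfies $|g(x)-g(y)|\le C\min\{1,|x-y|\}\le C|x-y|^\theta$ for all $\theta\in(0,1]$.

\section{Stochastic optimal control and suboptimality}\label{sec:ocp}

The system is
\begin{equation}
x_{k+1}=f(x_k,u_k,\sigma w_k),\qquad k=0,\dots,N-1,
\end{equation}
with given initial state $x_0$ and noise level $\sigma\in(0,1]$.
The noise $w_k$ is exogenous and $\cF_{k+1}$-measurable for a filtration $(\cF_k)$.
We write $\EE_k$ for the expectation conditional on $\cF_k$.

The variables range over open convex sets $X_k\subset\R^{n_x}$, $U_k\subset\R^{n_u}$ and $W\subset\R^{n_w}$, with $0\in W$, $w_k\in W$ and $f(X_k\times U_k\times W)\subset X_{k+1}$.
By default these are the whole spaces.
Smaller sets serve only to localize the assumptions.

\subsection{The stochastic problem}

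A control $\check u=(u_0,\dots,u_{N-1})$ is admissible if each $u_k$ is $\cF_k$-measurable, square integrable and $U_k$-valued.
With stage cost $L$, terminal cost $E$ and $\gamma\in(0,1]$, let
\begin{equation}
J_\sigma(\check u)=\EE\Big\{\sum_{k=0}^{N-1}\gamma^kL(x_k,u_k)+\gamma^NE(x_N)\Big\},
\qquad V_\sigma^\star(x_0)=\inf_{\check u}J_\sigma(\check u).
\end{equation}
The discounted number of time steps is $T_N=\sum_{k<N}\gamma^k$.
It equals $N$ for $\gamma=1$ and is at most $1/(1-\gamma)$ otherwise.

\subsection{The nominal problem and CEC}

The nominal DP recursion is
\begin{equation}\label{eq:dp}
V_N=E,\qquad Q_k(z)=L(z)+\gamma V_{k+1}(f(z,0)),\qquad V_k(x)=\min_{u\in U_k}Q_k(x,u).
\end{equation}
Its minimizer $\pi_k(x)$ is the input of nominal MPC with a shrinking horizon.
The nominal excess cost of another input is $G_k(x,u)=Q_k(x,u)-V_k(x)\ge0$.

The nominal closed loop is $F_k(x)=f(x,\pi_k(x),0)$.
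For $k+i\le N$, its $i$-step map is $F_k^i=F_{k+i-1}\circ\dots\circ F_k$, where $F_k^0$ is the identity.
The nominal trajectory is $\bar x_k=F_0^k(x_0)$, and $\bar z_k=(\bar x_k,\pi_k(\bar x_k))$.

\subsection{Suboptimality of CEC}

CEC produces the states $y_0=x_0$ and $y_{k+1}=f(y_k,\pi_k(y_k),\sigma w_k)$.
We denote its expected cost by $V_\sigma^\ce(x_0)$ and study
\begin{equation}
\Delta V_\sigma(x_0)=V_\sigma^\ce(x_0)-V_\sigma^\star(x_0).
\end{equation}

\section{Analysis of suboptimality}\label{sec:analysis}

The assumptions involve constants $M\ge1$ and $\rho\in(0,1)$.
They are imposed at all times and at all points of the domains.
In this section, $C$ depends only on $M$ and $\rho$, unless a subscript indicates a further dependence.

\begin{assumption}[Smoothness]\label{ass:smooth}
The functions $f,L,E$ are $C^3$, with $|\partial^if|\le M$ for $i=1,2,3$ and $|\partial^iL|,|\partial^iE|\le M$ for $i=2,3$.
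\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
Almost surely, $\EE_kw_k=0$ and $\EE_k|w_k|^2\le M$.
\end{assumption}

\begin{assumption}[Nominal regularity]\label{ass:reg}\leavevmode
\begin{itemize}
\item[(a)] The minimum in \eqref{eq:dp} is attained, $\pi_k$ is $M$-Lipschitz, and $G_k(x,u)\ge|u-\pi_k(x)|^2/M$.
\item[(b)] The Jacobians $\Phi_k^i=\partial F_k^i$ satisfy $\gamma^{i/2}|\Phi_k^i(x)|\le M\rho^i$.
\item[(c)] $|\nabla V_{k+1}(f(z,d))|\,|\partial^if(z,d)|\le M$ for $i=2,3$.
\end{itemize}
\end{assumption}

\begin{remark}
The derivatives in (b) and (c) exist by (a).
Indeed, if $V_{k+1}\in C^2$, then $\nabla_u^2Q_k\succeq(2/M)I$ at the minimizer.
The implicit function theorem gives $\pi_k\in C^1$, and $\nabla V_k(x)=\nabla_xQ_k(x,\pi_k(x))$ gives $V_k\in C^2$.
Condition (b) is the nonlinear counterpart of the stability of $\sqrt\gamma(A+BK)$ in discounted linear quadratic control.
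For $\gamma<1$ it allows an unstable closed loop.
Condition (c) holds, with a suitable $M$, if $f$ is affine or the $\nabla V_k$ are bounded.
Assumptions~\ref{ass:smooth} and~\ref{ass:noise} make the cost of every admissible control finite.
\end{remark}

The order of the suboptimality depends on the closed loop along the nominal trajectory.
We fix $\lambda\in(0,\rho/\sqrt\gamma]$ such that
\begin{equation}\label{eq:rate}
|\Phi_k^i(\bar x_k)|\le M\lambda^i\qquad\text{whenever }k+i\le N.
\end{equation}
By (b), the choice $\lambda=\rho/\sqrt\gamma$ is always possible.
Define
\begin{equation}\label{eq:omega}
\omega(r)=\sum_{j=0}^N(\gamma\lambda^2)^j\min\{1,\lambda^jr\},\qquad \eps=\sigma\,\omega(\sigma).
\end{equation}
The function $\omega$ is nondecreasing and satisfies
\begin{equation}\label{eq:omegaprop}
\min\{1,r\}\le\omega(r)\le(1-\rho^2)^{-1},\qquad \omega(tr)\le t\,\omega(r)\quad\text{for }t\ge1.
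\end{equation}

Lemmas~\ref{lem:hess} and~\ref{lem:mod} show that $\omega$ is a modulus of continuity of the Hessians $P_k=\nabla^2V_k$ at the nominal trajectory.
Lemma~\ref{lem:noise} turns this into a bound on how the cost of the noise varies between two trajectories.
Lemmas~\ref{lem:lyap} and~\ref{lem:step} weigh this variation against the nominal cost of separating the trajectories.

\begin{lemma}\label{lem:hess}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:reg}, we have $|P_k|\le C$ and
\begin{equation}\label{eq:hessdiff}
|P_k(x)-P_k(y)|\le C\sum_{i=0}^{N-k}\gamma^i|\Phi_k^i(x)|\,|\Phi_k^i(y)|\min\{1,|F_k^i(x)-F_k^i(y)|\}.
\end{equation}
Moreover, $|\partial F_k(x)-\partial F_k(y)|\le C|x-y|^\theta$ for some $\theta\in(0,1]$ depending only on $M$ and $\rho$.
\end{lemma}

\begin{proof}
Let $h_k(z,d)=V_{k+1}(f(z,d))$.
Then $Q_k=L+\gamma h_k(\cdot,0)$ and
\begin{equation}\label{eq:h}
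\nabla^2h_k=\partial f^\top P_{k+1}(f)\,\partial f+R_k,\qquad R_k=\nabla V_{k+1}(f)^\top\partial^2f,
\end{equation}
where $|R_k|\le M$ by (c).
Let $H_k(x)=\nabla^2Q_k(x,\pi_k(x))$, and let $Z_k(x)$ be the Jacobian of $x\mapsto(x,\pi_k(x))$.
It is bounded, and $\partial F_k=\partial_zf\,Z_k$.
Differentiating $\nabla Q_k(x,\pi_k(x))=(\nabla V_k(x),0)$ shows that $H_k(x)Z_k(x)$ has upper block $P_k(x)$ and lower block zero.
The upper block of $Z_k(y)$ is $I$, so
\begin{equation}\label{eq:ric}
P_k(x)=Z_k(y)^\top H_k(x)Z_k(x)\qquad\text{for all }x,y.
\end{equation}
For $y=x$ this reads $P_k=\gamma\,\partial F_k^\top P_{k+1}(F_k)\,\partial F_k$ plus a term of norm at most $C$.
Iterating and using (b) gives $|P_k|\le C\sum_i\rho^{2i}\le C$.
Together with (c) for $i=3$, this shows that $R_k$ is $C$-Lipschitz.

By \eqref{eq:ric} and symmetry, $P_k(x)-P_k(y)=Z_k(y)^\top(H_k(x)-H_k(y))Z_k(x)$.
The functions $\nabla^2L$, $\partial f$ and $R_k$ are bounded and Lipschitz.
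Hence, up to a term of norm at most $C\min\{1,|x-y|\}$, this difference equals
\[
\gamma\,\partial F_k(y)^\top\big(P_{k+1}(F_k(x))-P_{k+1}(F_k(y))\big)\partial F_k(x).
\]
Iterating up to the bounded Lipschitz function $P_N=\nabla^2E$ proves \eqref{eq:hessdiff}.

Each $F_k$ has Lipschitz constant at most $c_1=M(1+M)$.
Choose $\theta\in(0,1]$ with $c_1^\theta\le1/\rho$.
Then the right side of \eqref{eq:hessdiff} is at most $C\sum_i\rho^{2i}c_1^{i\theta}|x-y|^\theta\le C|x-y|^\theta$.
So the $P_k$, and with them the $H_k$, are bounded and $\theta$-H\"older.
By (a), the same holds for $\partial\pi_k=-(H_k^{uu})^{-1}H_k^{ux}$, and therefore for $\partial F_k$.
\end{proof}

\begin{lemma}\label{lem:mod}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:reg}, $|P_k(x)-P_k(\bar x_k)|\le C\omega(|x-\bar x_k|)$.
\end{lemma}

\begin{proof}
Let $r=|x-\bar x_k|>0$ and $\lambda'=\min\{\rho/\sqrt\gamma,1/\rho\}$.
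Since $\gamma\lambda'^3\le\rho$, the modulus \eqref{eq:omega} formed with $\lambda'$ is at most $C\min\{1,r\}\le C\omega(r)$.
If $\lambda<\lambda'$, we may thus replace $\lambda$ by $\lambda'$.
This leaves the cases $\lambda=\rho/\sqrt\gamma$ and $\lambda\ge1/\rho$.
In the first, $|\Phi_k^i|\le M\lambda^i$ everywhere, and \eqref{eq:hessdiff} gives the result.

Let $\lambda\ge1/\rho$.
We claim that, for some $\delta\in(0,1]$ depending only on $M$ and $\rho$, all $y$ on the segment from $\bar x_k$ to $x$ satisfy
\begin{equation}\label{eq:dist}
|\Phi_k^i(y)|\le2M\lambda^i\qquad\text{whenever }\lambda^ir\le\delta.
\end{equation}
This is clear for $i=0$.
Suppose that $\lambda^ir\le\delta$ and that the claim holds for all $l<i$.
Integration along the segment gives $|F_k^l(y)-\bar x_{k+l}|\le2M\lambda^lr\le2M\delta\rho^{i-l}$.
By variation of constants,
\[
\Phi_k^i(y)=\Phi_k^i(\bar x_k)+\sum_{l<i}\Phi_{k+l+1}^{i-l-1}(\bar x_{k+l+1})\big(\partial F_{k+l}(F_k^l(y))-\partial F_{k+l}(\bar x_{k+l})\big)\Phi_k^l(y).
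\]
Lemma~\ref{lem:hess}, \eqref{eq:rate} and $\lambda\ge1$ bound its norm by $M\lambda^i(1+C\delta^\theta\sum_{j\ge1}\rho^{j\theta})$.
For small $\delta$ this proves \eqref{eq:dist}.

Let $\tau\ge0$ be the first integer with $\lambda^\tau r>\delta$, and apply \eqref{eq:hessdiff} to $x$ and $\bar x_k$.
By \eqref{eq:dist}, the terms with $i<\tau$ sum to at most $C\omega(r)$.
If there are further terms, then $k+\tau\le N$, and $|\Phi_k^\tau|\le C\lambda^\tau$ at both points.
By (b), applied from time $k+\tau$, these terms sum to at most $C(\gamma\lambda^2)^\tau$.
This is at most $C/\delta$ times the term $j=\tau$ of $\omega(r)$.
\end{proof}

For an $\cF_k$-measurable, square integrable pair $z=(x,u)$, the one-step cost of the noise is
\[
D_k(z)=\EE_kh_k(z,\sigma w_k)-h_k(z,0).
\]
With $x^+=f(z,\sigma w_k)$, the definitions give
\begin{equation}\label{eq:pdl}
L(z)+\gamma\,\EE_kV_{k+1}(x^+)-V_k(x)=G_k(z)+\gamma D_k(z).
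\end{equation}

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{ass:smooth}--\ref{ass:reg}, we have $|D_k(z)|\le C\sigma^2$.
For any two such pairs $z,z'$ and any $\eta>0$,
\[
|D_k(z)-D_k(z')|\le\eta|z-z'|^2+C_\eta\,\omega(\sigma)^2\big(\sigma^2+|z'-\bar z_k|^2\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:h} and Lemmas~\ref{lem:hess} and~\ref{lem:mod}, $\nabla^2h_k$ is bounded and
\[
|\nabla^2h_k(z,d)-\nabla^2h_k(\bar z_k,0)|\le C\omega(|z-\bar z_k|+|d|).
\]
The first claim follows from Taylor's formula in $d$ and Assumption~\ref{ass:noise}.
For the second, put $s=|z-z'|$, $r=|z'-\bar z_k|$ and $d=\sigma w_k$.
Then
\[
D_k(z)-D_k(z')=\EE_k\int_0^1\!\!\int_0^1(z-z')^\top\partial_z\partial_dh_k\big(z'+t_1(z-z'),t_2d\big)\,d\;\mathrm dt_1\,\mathrm dt_2 .
\]
Since $\EE_kd=0$, we may subtract $\partial_z\partial_dh_k(\bar z_k,0)$ from the mixed derivative.
By \eqref{eq:omegaprop}, $\omega(r+s+|d|)\le(1+|w_k|)\,\omega(r+s+\sigma)$.
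The conditional variance bound therefore gives
\[
|D_k(z)-D_k(z')|\le C\sigma s\,\omega(\sigma+r+s).
\]
As $\omega$ is bounded, the right side is at most $\eta s^2$ unless $s\le C\sigma/\eta$.
In that case, \eqref{eq:omegaprop} bounds it by $C_\eta\,s\,(\sigma+r)\,\omega(\sigma)$, and Young's inequality finishes the proof.
\end{proof}

In the next two lemmas, $x,y\in X_k$ and $u\in U_k$ are $\cF_k$-measurable and square integrable.
We write $z=(x,u)$, $z'=(y,\pi_k(y))$, $x^+=f(z,\sigma w_k)$ and $y^+=f(z',\sigma w_k)$.

\begin{lemma}\label{lem:lyap}
Under Assumptions~\ref{ass:smooth}--\ref{ass:reg}, there are $C$-Lipschitz maps $\Gamma_k$ such that $S_k(x,y)=|\Gamma_k(x)-\Gamma_k(y)|^2$ satisfies $S_k(x,y)\ge|x-y|^2$ and, for all $d\in W$,
\begin{equation}\label{eq:iss}
\gamma S_{k+1}(f(z',d),\bar x_{k+1})\le S_k(y,\bar x_k)-\tfrac14|y-\bar x_k|^2+C|d|^2.
\end{equation}
Moreover, there is $\sigma_0>0$, depending only on $M$ and $\rho$, such that for $\sigma\le\sigma_0$,
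\begin{equation}\label{eq:incr}
\gamma\,\EE_kS_{k+1}(x^+,y^+)\le S_k(x,y)-\tfrac14|x-y|^2+C|u-\pi_k(x)|^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $m\ge1$ with $M^2\rho^{2m}\le\frac12$.
Let $\Gamma_k(x)$ stack the vectors $\gamma^{i/2}F_k^i(x)$ for $0\le i\le\min\{m-1,N-k\}$.
By Lemma~\ref{lem:hess} and the chain rule, $\partial\Gamma_k$ is bounded and $\theta$-H\"older with constant $C$.
Shifting the index and using (b) gives
\[
\gamma S_{k+1}(F_k(x),F_k(y))\le S_k(x,y)-\tfrac12|x-y|^2.
\]
By Young's inequality, every vector $\xi$ then satisfies
\begin{equation}\label{eq:young}
\gamma\,|\Gamma_{k+1}(F_k(x))-\Gamma_{k+1}(F_k(y))+\xi|^2\le S_k(x,y)-\tfrac38|x-y|^2+C|\xi|^2.
\end{equation}
Applied to the pair $(y,\bar x_k)$ with $\xi=\Gamma_{k+1}(f(z',d))-\Gamma_{k+1}(F_k(y))$, this proves \eqref{eq:iss}.

For fixed $d$, the map $x\mapsto\Gamma_{k+1}(f(x,\pi_k(x),d))-\Gamma_{k+1}(F_k(x))$ has a Jacobian of norm at most $C|d|^\theta$, because $\partial\Gamma_{k+1}$ and $\partial f$ are bounded and $\theta$-H\"older.
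Hence $\gamma S_{k+1}(x^+,y^+)$ equals the left side of \eqref{eq:young} for some $\xi$ with
\[
|\xi|\le C|\sigma w_k|^\theta|x-y|+C|u-\pi_k(x)|.
\]
Since $\EE_k|\sigma w_k|^{2\theta}\le M\sigma^{2\theta}$, inequality \eqref{eq:incr} follows for small $\sigma$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:reg} hold, and put $\Psi_k(x,y)=V_k(x)-V_k(y)$ and $\beta_k=\gamma(D_k(z)-D_k(z'))$.
Then
\begin{equation}\label{eq:step}
L(z)-L(z')+\gamma\,\EE_k\Psi_{k+1}(x^+,y^+)-\Psi_k(x,y)=G_k(z)+\beta_k.
\end{equation}
There is $\kappa_0>0$, depending only on $M$ and $\rho$, such that for $\sigma\le\sigma_0$ and $0<\kappa\le\kappa_0$,
\begin{equation}\label{eq:beta}
|\beta_k|\le\tfrac12G_k(z)+\kappa\big(S_k(x,y)-\gamma\,\EE_kS_{k+1}(x^+,y^+)\big)+C_\kappa\,\omega(\sigma)^2\big(\sigma^2+|y-\bar x_k|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
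Identity \eqref{eq:step} follows from \eqref{eq:pdl} and $G_k(z')=0$.
By (a) and \eqref{eq:incr}, there are constants $C_1,C_2$ with
\[
|z-z'|^2\le C\big(|x-y|^2+|u-\pi_k(x)|^2\big)\le C_1\big(S_k(x,y)-\gamma\,\EE_kS_{k+1}(x^+,y^+)\big)+C_2G_k(z).
\]
Set $\kappa_0=C_1/(2C_2)$ and apply Lemma~\ref{lem:noise} with $\eta=\kappa/C_1$, noting that $|z'-\bar z_k|\le C|y-\bar x_k|$.
\end{proof}

Summing this comparison over time gives the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:reg} hold and that $\lambda\in(0,\rho/\sqrt\gamma]$ satisfies \eqref{eq:rate}.
There is a constant $C$, depending only on $M$ and $\rho$, such that for all $\sigma\in(0,1]$,
\begin{equation}\label{eq:main}
\Delta V_\sigma(x_0)\le C\,T_N\,\eps^2.
\end{equation}
Every admissible control that performs at least as well as CEC, and in particular any optimal control, satisfies
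\begin{equation}\label{eq:ctrl}
\EE\sum_{k<N}\gamma^k|u_k-\pi_k(x_k)|^2\le C\,T_N\,\eps^2.
\end{equation}
Furthermore, with a constant depending only on $\gamma$ and $\lambda$,
\begin{equation}\label{eq:cases}
\eps^2\le C_{\gamma,\lambda}
\begin{cases}
\sigma^4,&\gamma\lambda^3<1,\\
\sigma^4\log^2(2/\sigma),&\gamma\lambda^3=1,\\
\sigma^{2\alpha-2},&\gamma\lambda^3>1,
\end{cases}
\end{equation}
where $\alpha=\log(1/\gamma)/\log\lambda\in(2,3)$ in the last case.
For $\gamma=1$, the first case always applies and $\Delta V_\sigma(x_0)\le CN\sigma^4$.
\end{theorem}

\begin{proof}
Let $\check u$ be admissible, with states $x_k$, and let $y_k$ be the CEC states under the same noise.
Put $\mathcal G(\check u)=\EE\sum_{k<N}\gamma^kG_k(x_k,u_k)$.
Multiplying \eqref{eq:step} by $\gamma^k$, taking expectations and summing gives
\begin{equation}\label{eq:sum}
J_\sigma(\check u)-V_\sigma^\ce(x_0)=\mathcal G(\check u)+\EE\sum_{k<N}\gamma^k\beta_k.
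\end{equation}
The same operation on \eqref{eq:iss} gives $\EE\sum_{k<N}\gamma^k|y_k-\bar x_k|^2\le CT_N\sigma^2$.

For $\sigma\le\sigma_0$, use \eqref{eq:beta} with $\kappa=\kappa_0$.
The terms containing $S_k$ telescope to a nonpositive number, because $S_0(x_0,y_0)=0$.
Thus
\begin{equation}\label{eq:two}
\tfrac12\mathcal G(\check u)-CT_N\eps^2\;\le\;J_\sigma(\check u)-V_\sigma^\ce(x_0)\;\le\;\tfrac32\mathcal G(\check u)+CT_N\eps^2.
\end{equation}
For $\sigma>\sigma_0$ we have $|\beta_k|\le C\sigma^2\le C\eps^2/\sigma_0^2$, so \eqref{eq:two} holds as well.
Its left inequality and (a) give \eqref{eq:main} and \eqref{eq:ctrl}.

If $\gamma\lambda^3<1$, then $\omega(\sigma)\le\sigma/(1-\gamma\lambda^3)$.
This includes $\gamma=1$, where $\lambda\le\rho$.
Otherwise $\gamma\lambda^2<1\le\gamma\lambda^3$, so $\lambda>1$ and $\gamma=\lambda^{-\alpha}$ with $\alpha\in(2,3]$.
Then
\[
\omega(\sigma)\le\sigma\sum_{j\ge0:\,\lambda^j\sigma\le1}\lambda^{(3-\alpha)j}+\sum_{j:\,\lambda^j\sigma>1}\lambda^{(2-\alpha)j}.
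\]
The right side has the exact order $\sigma\log(2/\sigma)$ for $\alpha=3$ and $\sigma^{\alpha-2}$ for $\alpha<3$.
\end{proof}

\begin{remark}[Fixed horizon]
Theorem~\ref{thm:main} contains \cite[Thm.~1]{Messerer}.
In that setting $\gamma=1$, the noise is bounded, and the optimal policies and value functions are smooth in $(x,\sigma)$ for $|\sigma|\le\bar\sigma$ \cite[Lemma~1]{Messerer}.
Take balls $X_0\ni x_0$ and $W$, the latter containing zero and the noise.
Recursively, let $U_k$ be a ball containing all optimal inputs for $x\in\overline{X_k}$ and $|\sigma|\le\bar\sigma$, and let $X_{k+1}$ be a ball containing $f(\overline{X_k}\times\overline{U_k}\times\overline W)$.
The nominal minimizers are unique and nondegenerate, so compactness gives our assumptions and \eqref{eq:rate} with $\rho=\lambda=\frac12$ and some $M$.
The optimal policy remains admissible.
Now \eqref{eq:main} gives the order $\sigma^4$ of the loss, and the term $k=0$ in \eqref{eq:ctrl} gives the order $\sigma^2$ of the control difference.
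\end{remark}

\section{Application to regulation problems}\label{sec:reg}

We now give conditions on the problem data that yield bounds for all horizons at once.
From here on, constants may depend on the data and on a bound for $|x_0|$, but not on $\sigma$ or on any horizon.

\begin{proposition}\label{prop:convex}
Let $X_k$ and $U_k$ be the whole spaces, let Assumption~\ref{ass:smooth} hold, and let $|f|\,|\partial^if|$ be bounded for $i=2,3$.
Suppose that $f$, $L$, $\nabla L$, $E$ and $\nabla E$ vanish at the origin, and that $\mu I\preceq\nabla^2L\preceq\bar\mu I$ and $0\preceq\nabla^2E\preceq\bar\mu I$ with $\mu>0$.
Let $(\sqrt\gamma A,\sqrt\gamma B)$ be stabilizable, where $[A\ B]=\partial_zf(0,0)$.
There is $\eta_0>0$, depending only on $A,B,\gamma,\mu,\bar\mu$, such that if
\begin{equation}\label{eq:mild}
|\partial_zf(z,0)-[A\ B]|+|z|\,|\partial_z^2f(z,0)|\le\eta_0\qquad\text{for all }z,
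\end{equation}
then Assumption~\ref{ass:reg} holds with $M$ and $\rho$ independent of $N$.
Moreover, for $k<N$, the functions $V_k$, $\nabla V_k$ and $\pi_k$ vanish at zero, and $P_k\succeq\frac\mu2I$.
\end{proposition}

\begin{proof}
Choose $K$ such that $\sqrt\gamma(A+BK)$ is Schur stable, and let
\[
\bar P=\gamma(A+BK)^\top\bar P(A+BK)+(\bar\mu+1)(I+K^\top K).
\]
Suppose that $V_{k+1}\in C^2$ vanishes at zero with its gradient, and that $0\preceq P_{k+1}\preceq\bar P$.
This is true for $V_N=E$.
Then $|\nabla V_{k+1}(f(z,0))|\le|\bar P|(|[A\ B]|+\eta_0)|z|$.
For small $\eta_0$, \eqref{eq:h} and \eqref{eq:mild} yield
\[
\tfrac\mu2I+\gamma\,\partial_zf^\top P_{k+1}(f)\,\partial_zf\;\preceq\;\nabla^2Q_k\;\preceq\;(\bar\mu+1)I+\gamma[A\ B]^\top\bar P[A\ B].
\]
So $Q_k$ is strongly convex with minimum zero at the origin.
Hence $V_k\in C^2$, and $\xi^\top P_k\xi=\min_v(\xi,v)^\top H_k(\xi,v)$.
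Taking $v=K\xi$ gives $P_k\preceq\bar P$.
Taking the minimizer $v=\partial\pi_k\,\xi$ gives
\[
P_k\succeq\tfrac\mu2Z_k^\top Z_k+\gamma\,\partial F_k^\top P_{k+1}(F_k)\,\partial F_k .
\]
This closes the induction and bounds $\partial\pi_k$, which proves (a).
It also gives $\gamma\,\partial F_k^\top P_{k+1}(F_k)\,\partial F_k\preceq\rho^2P_k$ with $\rho^2=1-\mu/(2|\bar P|)$.
Iterating and using $P_{k+i}\succeq\frac\mu2I$ proves (b) for $k+i<N$, and the last step contributes a bounded factor.
Finally, (c) follows from $|\nabla V_{k+1}(f)|\le|\bar P||f|$.
\end{proof}

Every linear system satisfies \eqref{eq:mild} and the bounds required of the derivatives of $f$.

To treat receding horizons, take $E=0$ in Proposition~\ref{prop:convex}.
Let $V^{(n)}$ and $\pi^{(n)}$ be the value and the first input of the nominal problem with $n$ steps.
Continuing an optimal $n$-step trajectory optimally, and bounding its final state by (b), we obtain
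\begin{equation}\label{eq:trunc}
0\le V^{(n')}(x)-V^{(n)}(x)\le C\rho^{2n}|x|^2\qquad\text{for }n'\ge n.
\end{equation}
By uniform strong convexity, the limit $V^{(\infty)}$ satisfies the nominal Bellman equation, and $\pi^{(n)}$ converges to its minimizer $\pi^{(\infty)}$.
This is the nominal infinite horizon policy.

Let $J_\sigma^{(n)}$ be the cost of applying $\pi^{(n)}$ at all times.
By this we mean $\EE\sum_{k\ge0}\gamma^kL(z_k)$ if $\gamma<1$, and $\limsup_{N\to\infty} N^{-1}\EE\sum_{k<N}L(z_k)$ if $\gamma=1$.
Let $J_\sigma^\star$ be the infimum of the same criterion over admissible controls, and let $\eps_\infty$ be \eqref{eq:omega} with $N=\infty$.
It also satisfies \eqref{eq:cases}.

\begin{corollary}\label{cor:rec}
Suppose that the conditions of Proposition~\ref{prop:convex}, including \eqref{eq:mild}, hold with $E=0$.
Let Assumption~\ref{ass:noise} and \eqref{eq:rate} hold for all $N$ with the same $M$ and $\lambda$.
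Then there are $n_0$ and $C$ such that
\[
J_\sigma^{(n)}-J_\sigma^\star\le C(\eps_\infty^2+\rho^{2n})\qquad\text{for }n_0\le n\le\infty,\quad\sigma\in(0,1].
\]
\end{corollary}

\begin{proof}
Fix a finite $l$ with $1\le l\le n$, and let $N>l$.
Let $\check u$ use $\pi^{(n)}$ for $k<N-l$ and $\pi_k$ afterwards.
For $k<N-l$ and $z=(x,\pi^{(n)}(x))$, \eqref{eq:trunc} gives
\[
G_k(z)=\gamma\big(V^{(N-k-1)}-V^{(n-1)}\big)(f(z,0))+\big(V^{(n)}-V^{(N-k)}\big)(x)\le C\rho^{2l}|x|^2\le C\rho^{2l}L(z).
\]
Thus $\mathcal G(\check u)\le C\rho^{2l}J_\sigma(\check u)$.
Summing \eqref{eq:pdl} along CEC shows $V_\sigma^\ce(x_0)\le V_0(x_0)+CT_N\sigma^2\le CT_N$.
For $l\ge n_0$ with $n_0$ large, the right inequality of \eqref{eq:two} therefore yields
\begin{equation}\label{eq:rec}
J_\sigma(\check u)\le V_\sigma^\ce(x_0)+CT_N(\eps_\infty^2+\rho^{2l}).
\end{equation}
By \eqref{eq:main}, we may replace $V_\sigma^\ce$ by $V_\sigma^\star$, which is at most the cost of the first $N$ steps of any admissible control.
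Drop the last $l$ stage costs on the left, divide by $N$ if $\gamma=1$, and let $N\to\infty$.
Finally, take $l=n$ if $n$ is finite, and let $l\to\infty$ otherwise.
\end{proof}

For undiscounted problems with bounded noise, the global conditions can be removed near the equilibrium.
The competing control is not required to stay near it.

\begin{theorem}\label{thm:local}
Let $\gamma=1$, $E=0$ and $f,L\in C^3$, with $f(0,0)=0$, $L(0)=0$ and $L(z)\ge c\min\{1,|z|^2\}$ for all $z$.
Suppose that the linearization $(A,B)$ at the origin is stabilizable, and that the noise is uniformly bounded with $\EE_kw_k=0$.
Then there are $\delta,C,n_0>0$ and $\rho\in(0,1)$ such that, for $|x_0|\le\delta$ and $\sigma\le\delta$,
\[
\Delta V_\sigma(x_0)\le CN\sigma^4\quad\text{for all }N,\qquad
J_\sigma^{(n)}-J_\sigma^\star\le C(\sigma^4+\rho^{2n})\quad\text{for }n_0\le n<\infty.
\]
All nominal OCPs that arise along these closed loops have unique solutions.
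\end{theorem}

\begin{proof}
\emph{A modified problem.}
We have $\nabla L(0)=0$ and $\nabla^2L(0)\succ0$.
Let $\chi$ be smooth, equal to one for $|z|\le1$ and zero for $|z|\ge2$.
With $L_2(z)=\frac12z^\top\nabla^2L(0)z$, put
\[
\tilde f(z,d)=[A\ B]z+\chi(z/r_0)\big(f(z,d)-[A\ B]z\big),\qquad
\tilde L(z)=L_2(z)+\chi(z/r_0)\big(L(z)-L_2(z)\big),
\]
and let $W$ be a ball about zero containing the noise.
By Taylor's formula, both $\nabla^2\tilde L-\nabla^2L(0)$ and the left side of \eqref{eq:mild} for $\tilde f$ are $\bigO(r_0)$.
The second and third derivatives of $\tilde f$ vanish for $|z|>2r_0$.
Hence Proposition~\ref{prop:convex} applies for some fixed $r_0\le1$.
Below, $V_k$, $\pi_k$, $S_k$ and $y_k$ belong to this modified problem, and $\lambda=\rho$.
We choose $\delta$ last.

For small $|x|$, every nominal trajectory of either problem with cost at most $V_k(x)\le C|x|^2$ has $|z_j|\le r_0$ at all stages.
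There the two problems agree, so they have the same unique solution.
Since $S_k(x,y)\le C|x-y|^2$, iterating \eqref{eq:iss} gives $|y_k-\bar x_k|\le C\sigma$.
Also $|\bar x_k|\le M|x_0|$.
Thus $z_k'=(y_k,\pi_k(y_k))$ satisfies $|z_k'|\le C\delta$, and CEC is the same in both problems.

\emph{Comparison with an arbitrary control.}
Put $\Theta_k=\Psi_k-\kappa S_k$ for $k<N$, and $\Theta_N=0$.
Since $V_k(x)\ge\frac\mu4|x|^2$ for $k<N$, we can fix $\kappa\le\kappa_0$ such that
\[
-C|y|^2\le\Theta_k(x,y)\le C|x|^2.
\]
Fix $b>0$ such that $L(z)\le2b$ implies $|z|\le r_0$.
Let $z_k=(x_k,u_k)$ be generated by any admissible control of the original system, and put $\hat\Theta_k=\min\{\Theta_k(x_k,y_k),b\}$.
We claim that
\begin{equation}\label{eq:glue}
L(z_k)-L(z_k')+\EE_k\hat\Theta_{k+1}-\hat\Theta_k\ge-C\sigma^4.
\end{equation}
On the event $L(z_k)>2b$, the left side is at least $b-C\delta^2\ge0$.

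On the complementary event the two problems agree at $z_k$.
Let $\vartheta=\Theta_{k+1}(f(z_k,0),f(z_k',0))$, which is $\cF_k$-measurable.
The $\Theta_k$ are uniformly Lipschitz on bounded sets, so $|\Theta_{k+1}(x_{k+1},y_{k+1})-\vartheta|\le C_3\sigma$ for a constant $C_3$.

If $\vartheta\le b-C_3\sigma$, then $\hat\Theta_{k+1}=\Theta_{k+1}(x_{k+1},y_{k+1})$.
In this case \eqref{eq:glue} follows from Lemma~\ref{lem:step}, using $\hat\Theta_k\le\Theta_k(x_k,y_k)$, $\omega(\sigma)\le C\sigma$ and $|y_k-\bar x_k|\le C\sigma$.
At the last step we also use $\Theta_N\ge\Psi_N-\kappa S_N$.

If $\vartheta>b-C_3\sigma$, then $b/2\le\vartheta\le C|z_k|^2\le CL(z_k)$ and $\hat\Theta_{k+1}\ge b-2C_3\sigma$.
The left side of \eqref{eq:glue} is then at least $b/C-C\delta^2-2C_3\delta\ge0$.

Summing \eqref{eq:glue}, with $\hat\Theta_0=\hat\Theta_N=0$, proves the first bound.

\emph{Receding horizon.}
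For large $n$, \eqref{eq:dp} and \eqref{eq:trunc} give
\[
V^{(n)}\big(\tilde f(x,\pi^{(n)}(x),0)\big)\le V^{(n)}(x)-c|x|^2 .
\]
The noise adds at most $C(\sigma|x|+\sigma^2)$ to the left side, and $V^{(n)}(x)$ is comparable to $|x|^2$.
So the closed loop under $\pi^{(n)}$ stays within $C\delta$ of the origin, and it too is the same in both problems.
Combine \eqref{eq:rec} for $l=n$ with the first bound, and let $N\to\infty$ as in Corollary~\ref{cor:rec}.
\end{proof}

\section{Illustration and sharpness}\label{sec:ex}

One scalar family attains the bound \eqref{eq:main} in all three regimes.
Given $\gamma\in(0,1]$ and $0<\lambda<a:=\gamma^{-1/2}$, put
\[
q=\frac{a(a-\lambda)^2}{\lambda},\qquad p=\frac{a^2(a-\lambda)}{\lambda},\qquad \phi(x)=\frac q2\log\cosh x.
\]
Then $p=q+a(a-\lambda)$ and $1+\gamma p=a/\lambda$.
Let the $w_k$ be independent and uniform on $\{-1,1\}$, with their natural filtration, and consider
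\begin{equation}\label{eq:example}
\begin{gathered}
x_{k+1}=ax_k+u_k+\sigma w_k,\qquad x_0=0,\\
L(x,u)=\tfrac q2x^2+\tfrac12u^2+\int_0^x\phi(s)\,\mathrm ds,\qquad
E(x)=\tfrac p2x^2+\int_0^x\phi(s)\,\mathrm ds.
\end{gathered}
\end{equation}
The costs are real analytic.
They are strongly convex because $|\phi'|\le q/2$ and $q<p$.

\begin{theorem}\label{thm:sharp}
Problem \eqref{eq:example} satisfies Assumptions~\ref{ass:smooth}--\ref{ass:reg} and \eqref{eq:rate} with $M$ and $\rho$ independent of $N$.
There are $c,C>0$, depending only on $\gamma$ and $\lambda$, such that
\[
c\,T_N\,\eps^2\le\Delta V_\sigma(0)\le C\,T_N\,\eps^2\qquad\text{for all }N\ge1,\quad\sigma\in(0,1].
\]
If $\gamma<1$, then also $c\,\eps_\infty^2\le J_\sigma^{(\infty)}-J_\sigma^\star\le C\eps_\infty^2$.
\end{theorem}

\begin{proof}
\emph{The nominal problem.}
Proposition~\ref{prop:convex} applies, and we may enlarge $\rho$ so that $\lambda\le\rho/\sqrt\gamma$.
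Write $V_k'(x)=px+g_k(x)$, so that $g_N=\phi$ and $g_k(0)=0$.
The optimality and envelope conditions are
\[
F_k(x)+\gamma V_{k+1}'(F_k(x))=ax,\qquad V_k'(x)=qx+\phi(x)+a\big(ax-F_k(x)\big).
\]
Suppose that $g_{k+1}$ is convex.
By the first equation, $F_k$ is the inverse of an increasing convex function, so it is increasing and concave.
By the second, $g_k-\phi$ is convex.
Since $\phi$ is convex, induction gives these properties for all $k$.

Substituting $V_{k+1}'(x)=px+g_{k+1}(x)$ gives
\[
F_k(x)=\lambda x-\frac{\gamma\lambda}{a}\,g_{k+1}(F_k(x)),\qquad g_k(x)=\phi(x)+\gamma\lambda\,g_{k+1}(F_k(x)).
\]
Hence $g_k\ge0$, $g_k'(0)=0$, $F_k(x)\le\lambda x$ and $F_k'(0)=\lambda$.
In particular \eqref{eq:rate} holds, and Theorem~\ref{thm:main} gives the upper bound.

The function $\phi$ is even, and for $r\ge0$ it is increasing with $\phi(r)\ge c\,r\min\{1,r\}$.
Since $F_1^j(-\sigma)\le-\lambda^j\sigma$, we obtain
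\begin{equation}\label{eq:glow}
g_1(-\sigma)\ge\sum_{j=0}^{N-1}(\gamma\lambda)^j\phi(\lambda^j\sigma)\ge c\,\eps.
\end{equation}
Here we used that the term $j=N$ of $\omega$ is at most $\max\{1,\lambda\}$ times the preceding one.

\emph{A better control.}
We have $D_k(x,u)=\psi_k(ax+u)$, where
\[
\psi_k'(y)=\tfrac12g_{k+1}(y+\sigma)+\tfrac12g_{k+1}(y-\sigma)-g_{k+1}(y)
\ge\tfrac12\phi(y+\sigma)+\tfrac12\phi(y-\sigma)-\phi(y)\ge0
\]
and $|\psi_k''|\le C$.
For $t\in(0,1]$, let $\check u^t$ be the control $u_k=\pi_k(x_k)-t$.
Then $G_k(x_k,u_k)\le Ct^2$, and $x_k\le y_k$ because the $F_k$ are increasing.
As $\psi_k$ is nondecreasing,
\[
\psi_k(F_k(x_k)-t)-\psi_k(F_k(y_k))\le\psi_k(F_k(y_k)-t)-\psi_k(F_k(y_k))\le Ct^2-t\,\psi_k'(F_k(y_k)).
\]
We claim that $\EE\sum_{k<N}\gamma^k\psi_k'(F_k(y_k))\ge c\,T_N\eps$.
If $\gamma<1$, then $T_N$ is bounded, and by \eqref{eq:glow} the first term $\psi_0'(0)\ge\frac12g_1(-\sigma)$ suffices.
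If $\gamma=1$, then \eqref{eq:iss} keeps all $F_k(y_k)$ in a fixed bounded interval.
Since $\phi''>0$, every term is then at least $c\sigma^2\ge c\,\eps$.
This proves the claim, and \eqref{eq:sum} gives
\begin{equation}\label{eq:gain}
J_\sigma(\check u^t)-V_\sigma^\ce(0)\le T_N(Ct^2-c\,t\,\eps).
\end{equation}
Taking for $t$ a small fixed multiple of $\eps$ proves the lower bound.

\emph{Infinite horizon.}
Let $\gamma<1$.
Since $0\le E(x)\le Cx^2$, the argument for \eqref{eq:trunc} gives $V^{(n)}\le V_{N-n}\le V^{(n)}+C\rho^{2n}x^2$.
Hence $\pi_k\to\pi^{(\infty)}$ locally uniformly as $N\to\infty$, for each fixed $k$.
By \eqref{eq:iss} with $d=\sigma w_k$ and with $d=\sigma w_k-t$, both $\gamma^ky_k^2$ and $\gamma^kx_k^2$ decay geometrically, uniformly in $N$.
By dominated convergence, \eqref{eq:gain} passes to the limit $N\to\infty$, which gives the lower bound.

For the upper bound, take $E=0$.
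Then $F_k'(0)=a/(1+\gamma P_{k+1}(0))$, and $P_k(0)$ follows the Riccati map $s\mapsto q+s/(1+\gamma s)$.
This map is a contraction on $[q,\infty)$ with fixed point $p$.
So $F_k'(0)\to\lambda$ geometrically as $N-k\to\infty$.
Thus \eqref{eq:rate} holds with the same $\lambda$, and Corollary~\ref{cor:rec} applies.
\end{proof}

For instance, take $\gamma=1/4$, so that $x_{k+1}=2x_k+u_k+\sigma w_k$.
The infinite horizon loss of CEC has exact order $\sigma^4$ for $\lambda<4^{1/3}$, order $\sigma^4\log^2(2/\sigma)$ for $\lambda=4^{1/3}$, and order $\sigma^3$ for $\lambda=4^{2/5}$.
As $\lambda$ ranges over $(4^{1/3},2)$, every exponent in $(2,4)$ occurs.

This is consistent with \cite{Messerer}.
If $\gamma\lambda^3>1$ and $\sigma\le\lambda^{-N}$, the loss has order $(\gamma\lambda^3)^{2N}\sigma^4$.
The fourth order thus holds for each fixed horizon, but only for exponentially small noise and with an exponentially large constant.

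\section{Conclusions}\label{sec:conc}

For smooth, unconstrained problems that are nominally regular uniformly in the horizon, the loss of CEC per discounted time step is of fourth order on all horizons if $\gamma\lambda^3<1$.
At and beyond this threshold the worst-case loss is larger, and its order is given by \eqref{eq:cases}.
For undiscounted regulation near a stabilizable equilibrium, with positive definite cost and small bounded noise, nominal MPC with a prediction horizon of order $\log(1/\sigma)$ attains the optimal average cost up to $\bigO(\sigma^4)$.
Active constraints are not covered by these results.

\begin{thebibliography}{99}
\bibitem{Rawlings} J. B. Rawlings, D. Q. Mayne, and M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd ed. Nob Hill, 2017.
\bibitem{Anderson} B. D. O. Anderson and J. B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.
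\bibitem{Messerer} F. Messerer, K. Baumg\"artner, S. Lucia, and M. Diehl, ``Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty,'' \emph{IEEE Control Systems Letters}, 2024, arXiv:2403.04559.
\bibitem{Fleming} W. H. Fleming, ``Stochastic control for small noise intensities,'' \emph{SIAM J. Control}, vol. 9, 1971.
\bibitem{Mohamed} M. N. G. Mohamed, S. Chakravorty, R. Goyal, and R. Wang, ``On the feedback law in stochastic optimal nonlinear control,'' arXiv:2004.01041, 2020.
\bibitem{Gruene} L. Gr\"une and A. Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 53, pp. 2100--2111, 2008.
\bibitem{Shin} S. Shin, S. Na, and M. Anitescu, ``Near-optimal performance of stochastic model predictive control,'' arXiv:2210.08599, 2022.
\bibitem{Liu} C. Liu, S. Shi, and B. De Schutter, ``Certainty-equivalence model predictive control: Stability, performance, and beyond,'' \emph{IEEE Trans. Autom. Control}, vol. 71, pp. 4649--4664, 2026.
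\bibitem{Moldenhauer} R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Ne\v{s}i\'c, and M. Granzotto, ``Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality,'' arXiv:2604.08521, 2026.
\bibitem{Hansson} A. Hansson and B. Wahlberg, ``Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems,'' arXiv:2605.22965, 2026.
\bibitem{Postoyan} R. Postoyan, L. Bu\c{s}oniu, D. Ne\v{s}i\'c, and J. Daafouz, ``Stability analysis of discrete-time infinite-horizon optimal control with discounted cost,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 2736--2749, 2017.
\bibitem{Santos91} M. S. Santos, ``Smoothness of the policy function in discrete time economic models,'' \emph{Econometrica}, vol. 59, pp. 1365--1382, 1991.
\bibitem{Araujo} A. Araujo, ``The once but not twice differentiability of the policy function,'' \emph{Econometrica}, vol. 59, pp. 1383--1393, 1991.
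\bibitem{Santos93} M. S. Santos, ``On high-order differentiability of the policy function,'' \emph{Economic Theory}, vol. 3, 1993.
\bibitem{Kakade} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{Hirsch} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}. Springer, 1977.
\bibitem{Wang} T. Wang, S. Herbert, and S. Gao, ``Fractal landscapes in policy optimization,'' arXiv:2310.15418, 2023.
\bibitem{Leland} H. E. Leland, ``Saving and uncertainty: The precautionary demand for saving,'' \emph{Quarterly J. Economics}, vol. 82, 1968.
\end{thebibliography}

\end{document}
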